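# A Short Proof of the Khintchine, Marcinkiewicz–Zygmund and Rosenthal Inequalities for Symmetric Statistics

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We give a short, self-contained proof of the two-sided moment inequalities of Ibragimov and Sharakhmetov for symmetric statistics in independent, not necessarily identically distributed random variables. It covers non-negative kernels with finite $t$th moment, $t\ge1$, and completely degenerate kernels with finite $t$th moment, $t\ge2$. The proof uses neither martingale inequalities nor decoupling theorems, and it applies unchanged to statistics of any order.

*Key words:* Bessel's inequality, Khintchine, Marcinkiewicz–Zygmund, Rosenthal inequalities, moment, symmetric statistics, Walsh coefficients

Moment bounds for symmetric statistics are a basic tool in the theory of $U$-statistics, in multiple stochastic integration and in harmonic analysis on product spaces. They are modelled on the following result for sums. Below, $a\asymp b$ means $A(t)b\le a\le B(t)b$, where the positive constants $A(t)$, $B(t)$ depend only on $t$.

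**Theorem 1** (Khintchine, 1923; Marcinkiewicz & Zygmund, 1937; Rosenthal, 1970)

*Let $\xi_1,\dots,\xi_n$ be independent random variables (r.v.s) with finite $t$th moments. If they are non-negative and $t\ge1$, then*
$$E\Big(\sum\xi_i\Big)^t\asymp\max\Big(\sum E\xi_i^t,\ \Big(\sum E\xi_i\Big)^t\Big).$$
*If they have mean zero and $t\ge2$, then*
$$E\Big|\sum\xi_i\Big|^t\asymp\max\Big(\sum E|\xi_i|^t,\ \Big(\sum E\xi_i^2\Big)^{t/2}\Big)\asymp E\Big(\sum\xi_i^2\Big)^{t/2}.$$

Let $X_1,\dots,X_n$ be independent r.v.s with values in a measurable space and arbitrary distributions. For real kernels $Y_{ij}=Y_{ij}(X_i,X_j)$, $i<j$, put $T=\sum_{i<j}Y_{ij}$. For non-negative kernels put
$$\Phi_t(Y)=\max\Bigg[\sum_{i<j}EY_{ij}^t,\ \sum_iE\Big(\sum_{j>i}E(Y_{ij}\mid X_i)\Big)^t,\ \sum_jE\Big(\sum_{i<j}E(Y_{ij}\mid X_j)\Big)^t,\ \Big(\sum_{i<j}EY_{ij}\Big)^t\Bigg].$$
We write $Y^2$ for the family of squared kernels.

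**Theorem 2** (Ibragimov & Sharakhmetov, 1999, theorems 5–7)

*Suppose that $E|Y_{ij}|^t<\infty$ for all $i<j$. If $t\ge1$ and the kernels are non-negative, then*
$$\Phi_t(Y)\le ET^t\le B(t)\Phi_t(Y).\tag{1}$$
*If $t\ge2$ and $E(Y_{ij}\mid X_i)=E(Y_{ij}\mid X_j)=0$ a.s. for all $i<j$, then*
$$E|T|^t\asymp\Phi_{t/2}(Y^2),\tag{2}$$
$$E|T|^t\asymp E\Big(\sum_{i<j}Y_{ij}^2\Big)^{t/2}.\tag{3}$$

The original proof uses Burkholder's martingale inequalities and an induction on $[t/2]$. Klass & Nowicki (1997) obtained bounds of type (1) independently. Square function inequalities of type (3) go back to Bourgain (1980); see also de la Peña (1992).

The simplest earlier proof of theorem 2 that I know is due to Giné, Latała & Zinn (2000, proposition 2.1, (2.18) and section 2.5). They treat decoupled statistics by iterating Rosenthal's inequality and symmetrization, and by applying Khintchine's inequality. They then return to $T$ through the decoupling theorem of de la Peña & Montgomery-Smith (1995).

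The purpose of this note is to prove theorem 2 directly, with no passage to a decoupled statistic and no iteration over the arguments of the kernel. Inequality (1) comes from one application of Hölder's inequality. Both halves of (3) come from comparing $T$ and its square function with one array of Walsh coefficients. Then (2) is immediate. Theorem 1 is not assumed, and the only auxiliary result, lemma 1, is proved in full.

The argument is easiest to write for an arbitrary order $m$, $1\le m\le n$. The letters $e,f$ denote $m$-element subsets of $\{1,\dots,n\}$, and $I,J$ denote subsets with at most $m$ elements, including the empty set. Write $X_I=(X_i)_{i\in I}$.

Let $F(t)$ be the class of families $Y=(Y_e)$ in which each $Y_e$ is a real measurable function of $X_e$ with $E|Y_e|^t<\infty$. Let $G(t)$ be the subclass of completely degenerate families, those for which
$$E(Y_e\mid X_{e\setminus\{i\}})=0\quad\text{a.s., for all } e \text{ and all } i\in e.$$
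Set
$$T=\sum_eY_e,\qquad S=\Big(\sum_eY_e^2\Big)^{1/2},$$
and, for non-negative $Y$,
$$\Psi_t(Y)=\sum_IE\Big(\sum_{e\supseteq I}E(Y_e\mid X_I)\Big)^t.$$

**Theorem 3**

*If $t\ge1$ and $Y\in F(t)$ is non-negative, then*
$$2^{-m}\Psi_t(Y)\le ET^t\le2^{mt^2}\Psi_t(Y).\tag{4}$$

**Theorem 4**

*If $t\ge2$ and $Y\in G(t)$, then*
$$2^{-mt}ES^t\le E|T|^t\le2^{mt}(t-1)^{mt/2}ES^t.\tag{5}$$

**Theorem 5**

*If $t\ge2$ and $Y\in G(t)$, then*
$$2^{-m(t+1)}\Psi_{t/2}(Y^2)\le E|T|^t\le2^{m(t+t^2/4)}(t-1)^{mt/2}\Psi_{t/2}(Y^2).\tag{6}$$

*Remark 1.* Up to constants, theorems 3–5 are known for every $m$ (Giné *et al.*, 2000); the contribution here is the proof. The constants in (5) are those which Giné *et al.* obtain for decoupled statistics, so nothing is lost by working with $T$ itself.

*Remark 2.* For $m=1$, the proof of theorem 3 is essentially Rosenthal's (1970) leave-one-out argument. Sorting terms by their intersection with a fixed index set is familiar from moment bounds for subgraph counts (Janson *et al.*, 2004).

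The alternating sums $Z_e$ in the proof of theorem 4 were used for symmetrization by Nolan & Pollard (1987) and by Sherman (1994), who combined them with Bonami's inequality. Expansions in the signs that select between two samples appear in de la Peña & Montgomery-Smith (1995). The step I have not found elsewhere is (10), where the $Z_e$ are read as Walsh coefficients both of the whole statistic and of its individual terms. This is what makes decoupling unnecessary.

We need one fact about signs. Let $\operatorname{Av}$ denote the average over $\sigma\in\{-1,1\}^n$, and let $\sigma_K=\prod_{i\in K}\sigma_i$. The Walsh functions $\sigma_K$, $K\subseteq\{1,\dots,n\}$, are orthonormal with respect to $\operatorname{Av}$. The proof below is the standard smoothness argument for the $L^t$ norm (cf. Pinelis, 1994).

**Lemma 1** (Bonami, 1970)

*Let $t\ge2$ and $\|g\|=(\operatorname{Av}|g|^t)^{1/t}$. For all real numbers $a_K$,*
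$$\Big\|\sum_Ka_K\sigma_K\Big\|^2\le\sum_K(t-1)^{|K|}a_K^2.$$

*Proof.* Write the sum as $g+\sigma_nh$, where $g$ and $h$ do not involve $\sigma_n$. By induction on $n$, starting from the trivial case $n=0$, it suffices to show that
$$\|g+\sigma_nh\|^2\le\|g\|^2+(t-1)\|h\|^2.\tag{7}$$
This is clear if $g\equiv0$. Otherwise $u(s)=\operatorname{Av}|g+s\sigma_nh|^t$ is positive, even and twice continuously differentiable. Put $\varphi=u^{2/t}$. Since $2/t\le1$, differentiation and Hölder's inequality give
$$\varphi''\le\frac2t\,u^{2/t-1}u''=2(t-1)u^{2/t-1}\operatorname{Av}\big(h^2|g+s\sigma_nh|^{t-2}\big)\le2(t-1)\|h\|^2.$$
As $\varphi'(0)=0$, we obtain $\varphi(1)\le\varphi(0)+(t-1)\|h\|^2$, which is (7). ∎

*Proof of theorem 3.* When $t=1$, read $x^{t-1}$ as $1$. Put
$$U_I=\sum_{e\supseteq I}Y_e,\qquad M_I=E(U_I\mid X_I).$$
We have $0\le U_I\le T$ and $\sum_IU_I=2^mT$. Hence, by Jensen's inequality,
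$$\Psi_t(Y)=\sum_IEM_I^t\le\sum_IEU_I^t\le2^mET^t.\tag{8}$$
This is the lower bound.

For each $e$, split $T$ into $2^m$ parts:
$$T=\sum_{I\subseteq e}R_{e,I},\qquad R_{e,I}=\sum_{f:\,f\cap e=I}Y_f\le U_I.$$
The r.v.s $Y_e$ and $R_{e,I}$ share only the arguments $X_I$, so they are conditionally independent given $X_I$. Thus, for each $I$,
$$\sum_{e\supseteq I}E\big[Y_eR_{e,I}^{t-1}\big]=\sum_{e\supseteq I}E\big[E(Y_e\mid X_I)R_{e,I}^{t-1}\big]\le E\big[M_IU_I^{t-1}\big].\tag{9}$$
Since $T\le2^m\max_{I\subseteq e}R_{e,I}$, we have $T^{t-1}\le2^{m(t-1)}\sum_{I\subseteq e}R_{e,I}^{t-1}$. By (9), Hölder's inequality for $\sum_IE$, and (8),
$$
\begin{aligned}
ET^t=\sum_eE\big[Y_eT^{t-1}\big]&\le2^{m(t-1)}\sum_IE\big[M_IU_I^{t-1}\big]\\
&\le2^{m(t-1)}\,\Psi_t(Y)^{1/t}\,\big(2^mET^t\big)^{1-1/t}.
\end{aligned}
$$
As $ET^t$ is finite, it follows that $(ET^t)^{1/t}\le2^{mt}\Psi_t(Y)^{1/t}$. ∎

*Proof of theorem 4.* Take two independent copies $(X_i^{+1})$ and $(X_i^{-1})$ of the sample. For each fixed $\sigma\in\{-1,1\}^n$, the sample $X^\sigma=(X_1^{\sigma_1},\dots,X_n^{\sigma_n})$ has the same law as $(X_1,\dots,X_n)$. Let $Y_e^\sigma$, $T^\sigma$, $S^\sigma$ be the values of $Y_e$, $T$, $S$ at $X^\sigma$. Define
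$$Z_e=\operatorname{Av}(\sigma_eY_e^\sigma),\qquad Q=\Big(\sum_eZ_e^2\Big)^{1/2}.$$
We compare both $T$ and $S$ with $Q$.

If $f\ne e$, then $Y_f^\sigma$ does not depend on $\sigma_i$ for some $i\in e$, so $\operatorname{Av}(\sigma_eY_f^\sigma)=0$. Therefore we also have $Z_e=\operatorname{Av}(\sigma_eT^\sigma)$. Bessel's inequality applied to this formula, and the Cauchy–Schwarz inequality applied to the definition of each $Z_e$, give respectively
$$Q^2\le\operatorname{Av}\big[(T^\sigma)^2\big],\qquad Q^2\le\operatorname{Av}\big[(S^\sigma)^2\big].$$
Raise these to the power $t/2\ge1$, use Jensen's inequality and take expectations. The result is
$$EQ^t\le\min\big(E|T|^t,\ ES^t\big).\tag{10}$$

For the opposite comparison, fix $\sigma$ and write
$$2^mZ_e=\sum_{\tau\in\{-1,1\}^e}\tau_eY_e^\tau.$$
If $\tau_i\ne\sigma_i$ for some $i\in e$, then $X_i^{\tau_i}$ does not occur in $X^\sigma$. Integrating it out gives $E(Y_e^\tau\mid X^\sigma)=0$, because $Y\in G(t)$. Only the term in which $\tau$ agrees with $\sigma$ on $e$ remains, so
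$$Y_e^\sigma=2^mE(\sigma_eZ_e\mid X^\sigma).$$
The conditional Jensen inequality, for the convex functions $(\sum z_e^2)^{t/2}$ and $|\sum z_e|^t$, now yields
$$ES^t\le2^{mt}EQ^t,\qquad E|T|^t\le2^{mt}E\Big|\sum_e\sigma_eZ_e\Big|^t.\tag{11}$$
The first inequality in (11), together with (10), is the lower bound in (5). Averaging the second over $\sigma$ and applying lemma 1 with $a_e=Z_e$ gives
$$E|T|^t\le2^{mt}(t-1)^{mt/2}EQ^t.$$
By (10), this implies the upper bound in (5). ∎

*Proof of theorem 5.* Theorem 3, applied to $Y^2$ with exponent $t/2$, gives
$$2^{-m}\Psi_{t/2}(Y^2)\le ES^t\le2^{mt^2/4}\Psi_{t/2}(Y^2).$$
Substitute this into (5). ∎

*Proof of theorem 2.* Let $m=2$. For non-negative kernels put $W_i=\sum_{j>i}Y_{ij}$ and $V_j=\sum_{i<j}Y_{ij}$. The terms of $\Psi_t(Y)$ with $|I|=2$ and $I=\varnothing$ give the first and last entries of $\Phi_t(Y)$. The remaining terms add up to
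$$\sum_iE\big(E(W_i\mid X_i)+E(V_i\mid X_i)\big)^t.$$
Since $\max(a^t,b^t)\le(a+b)^t\le2^{t-1}(a^t+b^t)$ for $a,b\ge0$, we get
$$\Phi_t(Y)\le\Psi_t(Y)\le(2+2^t)\Phi_t(Y)\qquad(t\ge1).$$
Hence (4), (6) and (5) give the upper bound in (1), relation (2) and relation (3), respectively. The lower bound in (1), with constant $1$, follows from Jensen's inequality, because $T^t$ is at least each of $\sum Y_{ij}^t$, $\sum W_i^t$ and $\sum V_j^t$. ∎

The constant $2^{mt^2}$ in (4) was accepted for brevity, and inserting weights in the same argument improves it. Let $t>1$, let $Y\in F(t)$ be non-negative, and put $\lambda=t^{t-1}$. For $J\subseteq e$ we have $U_J=\sum_{J\subseteq I\subseteq e}R_{e,I}$. The numbers $p_I=t^{-|I\setminus J|}(1-1/t)^{|e\setminus I|}$, $J\subseteq I\subseteq e$, add up to $1$, so $R_{e,I}\ge p_IU_J$ for some $I$. Since $(1-1/t)^{1-t}\le3$,
$$\lambda^{|J|}U_J^{t-1}\le3^m\sum_{J\subseteq I\subseteq e}\lambda^{|I|}R_{e,I}^{t-1}.$$
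Multiply by $Y_e$, take expectations, sum over $e$ and $J\subseteq e$, and use (9):
$$\sum_J\lambda^{|J|}EU_J^t\le6^m\sum_I\lambda^{|I|}E\big[M_IU_I^{t-1}\big].$$
Hölder's inequality and $U_\varnothing=T$ then give
$$ET^t\le6^{mt}\sum_It^{(t-1)|I|}EM_I^t.$$
This has the form of bound (2.2) of Giné *et al.* (2000) for decoupled statistics. Their bound (2.2′), with a constant of the optimal order $(Ct/\log t)^{mt}$, is not recovered here.

## References

Bonami, A. (1970). Étude des coefficients de Fourier des fonctions de $L^p(G)$. *Ann. Inst. Fourier* **20**, 335–402.

Bourgain, J. (1980). Walsh subspaces of $L^p$ product spaces. *Séminaire d'Analyse Fonctionnelle 1979–1980*. École Polytechnique, Palaiseau.

de la Peña, V. H. (1992). Decoupling and Khintchine's inequalities for $U$-statistics. *Ann. Probab.* **20**, 1877–1892.

de la Peña, V. H. & Montgomery-Smith, S. J. (1995). Decoupling inequalities for the tail probabilities of multivariate $U$-statistics. *Ann. Probab.* **23**, 806–816.

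Giné, E., Latała, R. & Zinn, J. (2000). Exponential and moment inequalities for $U$-statistics. In *High dimensional probability II*, 13–38. Birkhäuser, Boston. arXiv:math/0003228.

Ibragimov, R. & Sharakhmetov, Sh. (1999). Analogues of Khintchine, Marcinkiewicz–Zygmund and Rosenthal inequalities for symmetric statistics. *Scand. J. Statist.* **26**, 621–633.

Janson, S., Oleszkiewicz, K. & Ruciński, A. (2004). Upper tails for subgraph counts in random graphs. *Israel J. Math.* **142**, 61–92.

Khintchine, A. (1923). Über dyadische Brüche. *Math. Z.* **18**, 109–116.

Klass, M. J. & Nowicki, K. (1997). Order of magnitude bounds for expectations of $\Delta_2$-functions of nonnegative random bilinear forms and generalized $U$-statistics. *Ann. Probab.* **25**, 1471–1501.

Marcinkiewicz, J. & Zygmund, A. (1937). Sur les fonctions indépendantes. *Fund. Math.* **29**, 60–90.

Nolan, D. & Pollard, D. (1987). $U$-processes: rates of convergence. *Ann. Statist.* **15**, 780–799.

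Pinelis, I. (1994). Optimum bounds for the distributions of martingales in Banach spaces. *Ann. Probab.* **22**, 1679–1706.

Rosenthal, H. P. (1970). On the subspaces of $L^p$ $(p>2)$ spanned by sequences of independent random variables. *Israel J. Math.* **8**, 273–303.

Sherman, R. P. (1994). Maximal inequalities for degenerate $U$-processes with applications to optimization estimators. *Ann. Statist.* **22**, 439–459.
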